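# Near-Optimal Signatures for Multiway Join Sizes under Arbitrary Column Skew

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to polylogarithmic factors, how accurately the size of a multiway equality join can be estimated from small signatures computed separately for each relation. We treat any fixed connected query, cyclic or not, in which each relation appears once. Relations are multisets of at most $n$ rows, and skew is described by the frequencies in individual columns.

Our main result is that one sampling scheme is nearly optimal for every database $D$. Suppose that some scheme, of any kind, uses $s$ bits per relation and achieves constant-factor plus additive error $B$ on all databases whose columns are no more skewed than those of $D$. Then our scheme, with $s\cdot\mathrm{poly}(\log n/\epsilon)$ bits, estimates the join size $J$ of $D$ to within $\epsilon J+B\cdot\mathrm{polylog}\,n$. The proof characterizes the best attainable $B$ by an explicit optimization problem on the query graph. When only sizes and maximum frequencies are bounded, the signatures can be tracked under insertions and deletions of identified rows. In general, building them uses the frequency counts of the relation.

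We derive closed forms for joins with bounded self-join sizes, and for three-way joins with bounded frequencies. We also show that the multiset model matters. For one five-way join, a promise that rows are distinct on their join columns allows signatures that are polynomially smaller.

## 1 Introduction

A query optimizer must estimate the sizes of many joins without computing them. Alon, Gibbons, Matias and Szegedy [AGMS02] proposed keeping a small *signature* of each relation, computed without reference to the others. They studied two-way joins of $n$-row relations with a *sanity bound* $B$, below which accuracy is not required. They showed that a random sample of about $n^2/B$ rows suffices, and that every scheme needs about $n^2/B$ bits. They also showed that their tug-of-war scheme does better when the self-join sizes are small, and they left three-way joins for future work.

Thus the right signature size depends on the skew of the data. For a general query, each column has its own frequency distribution and each relation its own storage budget. We ask for the best possible accuracy given all of this information.

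To compare skews, let $\mathrm{tail}_{R,v}(d)$ be the number of rows of $R$ whose value in column $v$ occurs at least $d$ times in that column. We say that $R'$ is *no more skewed* than $R$ if $\mathrm{tail}_{R',v}(d)\le\mathrm{tail}_{R,v}(d)$ for every join column $v$ and every $d\ge1$.

**Fact 1.1** *If $R'$ is no more skewed than $R$, then in each join column its maximum frequency, and its $p$th frequency moment for every $p\ge1$, are at most those of $R$.*

**Proof.** The maximum frequency is the largest $d$ with $\mathrm{tail}(d)>0$. The $p$th moment equals $\mathrm{tail}(1)+\sum_{d\ge2}(d^{p-1}-(d-1)^{p-1})\,\mathrm{tail}(d)$. ■

Hence this order preserves key constraints, and upper bounds on sizes, self-join sizes and $\ell_p$ norms of column frequencies.

**Optimal signatures.** Fix a connected query on distinct multiset relations. For given sizes, maximum frequencies and budgets, we define a threshold $T$. We show that hashed samples achieve relative error $\epsilon$ plus additive error $T$, up to polylogarithmic factors in the error $T$ and in the space (Theorem 3.1). We then show that no scheme can have sanity bound much below $T$, even if it only has to be accurate within a constant factor (Theorem 4.1). Together these give a single scheme that competes, on every database, with any scheme designed for all databases that are no more skewed (Theorem 5.1).

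The lower bound is the main contribution. It must cover signatures that, like tug-of-war, reveal almost nothing about any one row and yet accumulate evidence across all rows. It must also cover hard instances in which the difficulty is spread over nested parts of the query. We handle both by proving that the distribution of the signatures is a Lipschitz function, in Hellinger distance, of a vector of continuous parameters. This property survives both repetition and the joining of subqueries.

**Explicit bounds.** Suppose that $k$ relations have at most $n$ rows each, and that all columns have self-join size at most $F$, where $n\le F\le n^2$. For $B$ up to a small constant times $F^{k/2}$, the optimal signature size is
$$\min\{\,n,\; nF^{(k-1)/2}/B,\; F^k/B^2\,\}$$
up to polylogarithmic factors, whatever the shape of the query. If instead all frequencies are at most $d$, the shape matters. For $B$ between $d^3$ and a small constant times $nd^2$, the three-way star, chain and triangle need $nd^2/B$, $n\sqrt{d/B}$ and $nd/B^{2/3}$ bits, respectively, again up to such factors.

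**Related work.** Tug-of-war signatures were extended to acyclic joins in [DGGR02], and recently to cyclic joins in [HNGN26]. Sampling with shared hash functions, possibly combined with row sampling, is well established [EN06, VMZC15, CY17, HYPM19, DFM+23]. Our signatures consist of such samples. The lower bound of [AGMS02] was extended to further query types in [KNRC05, LW20], and tight bounds for set intersection appear in [PSW14]. These works do not characterize general joins in terms of column skew.

The closest work is by Kallaugher, Kapralov and Price [KKP18]. They show that linear sketches for counting $B$ copies of a fixed connected graph in a bounded-degree graph with $n$ edges have size about $n/B^{1/\tau^*}$, where $\tau^*$ is the fractional vertex cover number. For hypergraphs their two bounds do not always match. Our threshold reduces to their expression when every column is a key. From them we take the idea of hiding correlated data behind random labels, and the use of a Hölder-type inequality over those labels. Our analysis replaces their Fourier argument and allows arbitrary frequencies.

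Column frequencies are also used to bound join sizes from above [DSBC22, ANOS23]. Our hard instances are built on the normal relations of [AKNS20], and Lemma 3.2 uses a variant of their passage from entropies to normal polymatroids. Lemma 4.4 combines the shifting of correlations by common randomness [HLPS19] with a coordinate-by-coordinate transport, as in [Tal96]. Its product rule is analogous to information percolation [PW20].

**Outline.** Section 2 defines the model and the threshold. Section 3 analyzes the sampling scheme, and Section 4 proves the lower bound. Section 5 combines the two, derives the explicit bounds, and considers duplicate-free relations. Section 6 concludes.

## 2 Signature Schemes for Multiway Joins

### 2.1 The model

A query has a set $E$ of $k\ge2$ distinct relations and a set $V$ of join attributes. We write $v\in e$ if $v$ is a column of $e$. Every attribute belongs to at least two relations, and the bipartite incidence graph on the *nodes* $\mathcal N=V\cup E$ is connected. Let $m=|\mathcal N|$.

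Other columns are projected away, so each relation $R_e$ is a multiset of at most $n$ rows. Values come from a domain of size at least $kn$ and at most polynomial in $n$. An *output* is a choice of one row from each relation such that the rows agree on shared attributes. The number of outputs is $J$.

A *scheme* with budgets $s=(s_e)$, $s_e\ge1$, maps each $R_e$ to at most $s_e$ bits, using random bits shared by all relations. An estimator computes a number $Z$ from the signatures and the random bits. For $\alpha\ge1$, the scheme is *$(\alpha,B)$-accurate* on a class of databases if, for each database in the class,
$$J/\alpha-B\le Z\le\alpha J+B$$
with probability at least $2/3$. This includes schemes that either estimate $J$ within a factor $\alpha$ or correctly report that $J<B$.

The query and $\alpha$ are fixed, and all constants, including exponents of logarithms, may depend on them. Logarithms are base two.

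### 2.2 The threshold

A *profile* $\Pi$ consists of positive integers $n_e\le n$ and $d_{e,v}$ for $v\in e$. A database *obeys* $\Pi$ if $|R_e|\le n_e$ and every frequency in column $v$ of $R_e$ is at most $d_{e,v}$.

A set of nodes is *closed* if, with each attribute, it contains all relations having that attribute. A *region* is a nonempty connected closed set. A *weighting* $\ell$ assigns a nonnegative integer $\ell_W$ to each region $W$, and $|\ell|=\sum_W\ell_W$. It *fits* $\Pi$ if
$$\sum_{W\ni e}\ell_W\le\log n_e\quad(e\in E),\qquad \sum_{W\ni e,\ W\not\ni v}\ell_W\le\log d_{e,v}\quad(v\in e).\tag{1}$$
Informally, $\ell_W$ counts bits of data shared by exactly the nodes in $W$.

For a probability vector $\lambda$ on $E$, put $\lambda(e)=\lambda_e$, $\lambda(v)=\sum_{e\ni v}\lambda_e$ and $\mu_W=\max_{u\in W}\lambda(u)$. The *price* of $\ell$ is $\sum_W\ell_W\mu_W$. We call $\ell$ *hard* for $s$ if, for some $\lambda$,
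$$\sum_W\ell_W\mu_W<\sum_e\lambda_e\log(n_e/s_e).\tag{2}$$
The threshold is
$$T(\Pi,s)=\max\{2^{|\ell|}:\ \ell\text{ fits }\Pi\text{ and is hard for }s\},$$
or $0$ if there is no such $\ell$.

For example, if every $d_{e,v}=1$, only the region $\mathcal N$ can have weight. The least value of $\mu_{\mathcal N}$ is $1/\tau^*$, by linear programming duality. With equal sizes $n$ and equal budgets $s<n$, this gives $T=\Theta(\min\{n,(n/s)^{\tau^*}\})$.

**Lemma 2.1** *Fix $\lambda$, and let nonnegative integer weights on nonempty closed sets satisfy (1). Then some weighting that fits $\Pi$ has the same total and no larger price, and any two of its regions of positive weight are nested or disjoint.*

**Proof.** Apply the following moves to single units of weight. Replace a disconnected set by one of its components. Replace two intersecting, non-nested sets $W,W'$ by $W\cup W'$ and $W\cap W'$. The new sets are closed.

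For closed $W$ and $v\in e$, the indicator of "$e\in W$, $v\notin W$" is $1_W(e)-1_W(v)$. So the second move preserves the sums in (1). The first does not increase them, since a component containing $e$ contains every attribute of $e$ that lies in $W$.

Neither move raises the price, as $\mu_{W\cup W'}+\mu_{W\cap W'}\le\mu_W+\mu_{W'}$. Both strictly decrease $\sum_W\ell_W\sqrt{|W|}$, so the process ends. ■

## 3 Hashed Samples as Signatures

Give the rows of each relation distinct identifiers. For an output $t$, let $t_v$ be its value on attribute $v$, and let $t_e$ be the identifier of its row in $R_e$. For $U\subseteq\mathcal N$, let $\deg(t,U)$ be the number of outputs that agree with $t$ on $U$. Write $\bar e=\{e\}\cup\{v:v\in e\}$, $z(U)=\sum_{u\in U}z_u$ and $\rho_e=\log(|R_e|/s_e)$.

Suppose that we sample each node $u$ at rate $2^{-x_u}$. The sample of $R_e$ is affordable if $x(\bar e)\ge\rho_e$. It gives low variance for an output $t$ if $\deg(t,U)2^{x(U)}$ is not much more than $J$ for any $U$. Different outputs may need different rates. We therefore store all affordable samples, and let the estimator choose one rate vector for each output.

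### 3.1 Algorithm multi-rate

Let $j_0=1+\lceil k\log n\rceil$ and $\tau=(2j_0+2)^{2^m}$. For sufficiently large constants $C_0,C_1$, let
$$q=C_0\tau/\epsilon,\qquad K=2^{\lceil8\log q\rceil},\qquad r=C_1\log q.$$
Fix $c\in\mathbb R^{\mathcal N}$ whose coordinates are linearly independent over the rationals. Each node $u$ has two hash functions $g_u,g'_u$, with uniform $j_0$-bit values in $[0,1)$. Each function is pairwise independent, and the functions are mutually independent.

A *sample* of $R_e$ is specified by choosing, for each $u\in\bar e$, one of its two functions and a rate $2^{-j}$ with $0\le j\le j_0$. It consists of the rows whose chosen hash values are all below the chosen rates. The signature stores $|R_e|$ and every sample with at most $q(K2^r)^ms_e$ rows.

Let $X$ be the set of $x\in\{0,\dots,j_0\}^{\mathcal N}$ with $x(\bar e)\ge\rho_e$ for all $e$. Put $p_u(x)=\min\{1,K2^{-x_u}\}$. The estimate is defined as follows, with distances in the maximum norm.

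1. Let $\widehat{\deg}(t,U,x)$ be the number of outputs $t'$ that agree with $t$ on $U$ and have $g'_u(t'_u)<p_u(x)$ for all $u\notin U$, divided by $\prod_{u\notin U}p_u(x)$. For $U=\emptyset$ this does not depend on $t$. Let $\Lambda$ be its maximum over $x\in X$ in that case.
2. Let $G(t)$ be the set of $x\in X$ with $\widehat{\deg}(t,U,x)2^{x(U)}\le q^3\Lambda$ for all $U$.
3. Call $x\in G(t)$ a *leader* of $t$ if no $x'\in G(t)$ within distance $r$ has $c\cdot x'<c\cdot x$.
4. Let $Z$ be the sum of $1/\prod_up_u(x)$ over all pairs $(t,x)$ such that $x$ is a leader of $t$ and $g_u(t_u)<p_u(x)$ for all $u$.

If a relation is empty or a needed sample is missing, return $0$.

**Theorem 3.1** *For $0<\epsilon<1$, Algorithm multi-rate uses $s_e\cdot\mathrm{poly}(\log n/\epsilon)$ bits for $R_e$. For every profile $\Pi$ and every database obeying it, with probability at least $2/3$,*
$$|Z-J|\le\epsilon J+T(\Pi,s)\log^{O(1)}n.$$

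Each sample is the set of rows passing a fixed test. It can therefore be kept in a linear sparse-recovery sketch (see [CF14]), at a further polylogarithmic cost. So these signatures can be tracked under insertions and deletions, provided updates carry row identifiers of $O(\log n)$ bits.

### 3.2 Most outputs have suitable rates

We may assume $J>0$. Let $P(t)$ be the polytope of all $z\ge0$ with
$$z(\bar e)\ge\rho_e\quad(e\in E),\qquad z(U)\le\log\frac{2J}{\deg(t,U)}\quad(U\subseteq\mathcal N).$$
Call $t$ *covered* if $P(t)$ is nonempty. The *type* of $t$ is the vector $(\lfloor\log\deg(t,U)\rfloor)_U$. Note that $\tau$ bounds the number of types, the size of $X$, and the number of samples of a relation.

**Lemma 3.2** *The number of uncovered outputs is $O(\tau\,T(\Pi,s))$.*

**Proof.** Let $A$ be a nonempty set of uncovered outputs of one type. Draw $t$ uniformly from $A$, and let $H(U)$ be the entropy of $t_U$. For any fixed $t^0\in A$, each possible value of $t_U$ is shared by at least $\deg(t^0,U)/2$ outputs. Hence $H(U)\le\log(2J/\deg(t^0,U))$.

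It follows that the polytope $\mathcal P=\{z\ge0:z(U)\le H(U)\text{ for all }U\}$ has no point with $z(\bar e)\ge\rho_e$ for all $e$. By the minimax theorem, some probability vector $\lambda$ satisfies
$$\sum_u\lambda(u)z_u=\sum_e\lambda_ez(\bar e)<\sum_e\lambda_e\rho_e\qquad\text{for all }z\in\mathcal P.\tag{3}$$
Order the nodes $u_1,\dots,u_m$ by nonincreasing $\lambda(u)$, and define
$$f_i(u)=I(t_u;t_{u_i}\mid t_{u_1},\dots,t_{u_{i-1}}),\qquad y_i=f_i(u_i).$$
By the chain rule, the vector with entry $y_i$ at $u_i$ lies in $\mathcal P$, and $\sum_iy_i=\log|A|$.

For $0\le\zeta<y_i$, consider the set $\{u:f_i(u)>\zeta\}$. It contains $u_i$ and no earlier node. It is closed, because $t_e$ determines $t_v$ for $v\in e$. Give each closed set the total length, summed over $i$, of the values $\zeta$ that produce it. These weights have total $\log|A|$ and price $\sum_i\lambda(u_i)y_i$, so (3) implies (2).

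Since $f_i(u)\le y_i$, the sets containing $u$ have weight $\sum_if_i(u)=H(\{u\})$. Now $H(\{e\})\le\log n_e$, and $H(\{e\})-H(\{v\})$ is the entropy of $t_e$ given $t_v$, which is at most $\log d_{e,v}$. Thus (1) holds. Round the weights down, losing at most $2^m$ in total, and apply Lemma 2.1. This gives $|A|=O(T(\Pi,s))$. ■

### 3.3 Accuracy of the estimate

We use one variance bound repeatedly. Let $A$ be a set of outputs that agree on $U$. Sample the nodes outside $U$ at rates $p_u(x)$, and scale the number of surviving members of $A$ by the inverse survival probability. The result has mean $|A|$ and variance at most
$$\frac1K\sum_{t\in A}\ \sum_{U'\supsetneq U}\deg(t,U')\,2^{x(U'\setminus U)}.\tag{4}$$
Indeed, two outputs agreeing exactly on $U'$ contribute covariance $\prod_{u\in U'\setminus U}p_u(x)^{-1}-1$. This is zero if all these rates are $1$, and at most $2^{x(U'\setminus U)}/K$ otherwise.

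Put $\omega(t,x)=\max_U\deg(t,U)2^{x(U)}/J$. If $z\in P(t)$, then $\lceil z\rceil\in X$ and $\omega(t,\lceil z\rceil)\le2^{m+1}$.

**Lemma 3.3** *For $C_1$ large enough, the following holds. If $t$ is covered and, for all $x\in X$,*
$$\omega(t,x)\le2^{m+1}\ \Longrightarrow\ x\in G(t)\ \Longrightarrow\ \omega(t,x)\le q^6,\tag{5}$$
*then $t$ has exactly one leader.*

**Proof.** Hoffman's theorem [Hof52] states that for each real matrix $A$ there is a constant $\eta$ with the following property. Whenever $\{z:Az\le b\}$ is nonempty, the distance from any point to this set is at most $\eta$ times the point's largest constraint violation.

The constraint matrix of $P(t)$ depends only on the query. Its edges have rational directions, so $c\cdot z$ has a unique minimizer $z^*$. Apply Hoffman's theorem to $P(t)$, and to $P(t)$ with the extra constraint $c\cdot z\le c\cdot z^*$. With $\Delta=6\log q$, we obtain a constant $\eta$ such that:

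- every $x\in G(t)$ is within $\eta\Delta$ of $P(t)$;
- every $z\in P(t)$ has $\|z-z^*\|\le\eta\,c\cdot(z-z^*)$.

Suppose a leader $x$ has $\|x-z^*\|>r/2$. Take $z\in P(t)$ within $\eta\Delta\le r/4$ of $x$, and move it a distance $r/4$ toward $z^*$, reaching $z'$. Then $x'=\lceil z'\rceil$ lies in $G(t)$ and is within $r$ of $x$. Moreover
$$c\cdot x'\le c\cdot x+\|c\|_1(\eta\Delta+1)-r/(4\eta)<c\cdot x,$$
a contradiction.

So any two leaders are within $r$ of each other. Since $c\cdot x$ is injective on $X$, there is at most one. The minimizer of $c\cdot x$ over $G(t)$ is a leader. ■

**Proof of Theorem 3.1.** The size bound is immediate. We first check that $Z$ can be computed. The outputs passing the test in step 4 are found by joining samples. To decide whether $x$ leads such a $t$, we need $\widehat{\deg}(t,U,x')$ for $x'\in X$ within distance $r$ of $x$. The outputs counted there lie in the samples that use $g$ with rates $p(x)$ on $U$, and $g'$ with rates $p(x')$ elsewhere. These samples, and those needed for $\Lambda$, have expected size at most $(K2^r)^ms_e$. By Markov's inequality, all are stored except with probability $k\tau/q$.

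Given $g'$, each output contributes at most $\tau$ to the expectation of $Z$. If at least half the outputs are uncovered, the theorem follows from Markov's inequality and Lemma 3.2. Assume otherwise.

Markov's inequality gives $\Lambda\le qJ$ except with probability $\tau/q$. Some $x\in X$ has $\omega(t,x)\le2^{m+1}$ for at least $J/(2\tau)$ outputs. By (4) and Chebyshev's inequality, $\Lambda\ge J/(4\tau)\ge J/q$ except with probability $O(\tau/K)$.

Call a covered output $t$ *regular* if, for every $x\in X$, the quantity $Y=\max_U\widehat{\deg}(t,U,x)2^{x(U)}$ satisfies:

- (a) $Y\le q^2J$ whenever $\omega(t,x)\le2^{m+1}$;
- (b) $Y\ge\omega(t,x)J/q^2$.

When $J/q\le\Lambda\le qJ$, regular outputs satisfy (5). By Markov's inequality, (a) fails with probability $O(\tau/q^2)$.

For (b), call $t$ *rare* if, for some $U$, less than a $2/q^2$ fraction of the outputs agreeing with $t$ on $U$ have its type. There are $O(\tau J/q^2)$ rare outputs. Suppose $t$ is not rare, and fix $x$. Let $U$ attain $\omega(t,x)$, and let $A$ consist of the outputs of the same type as $t$ that agree with it on $U$. For $t'\in A$ and $U'\supseteq U$,
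$$\deg(t',U')\,2^{x(U'\setminus U)}\le2\deg(t,U)\le q^2|A|.$$
So (4) is $O(q^2|A|^2/K)$. Except with probability $O(q^2/K)$, we get $\widehat{\deg}(t,U,x)\ge|A|/2\ge\deg(t,U)/q^2$. Thus the expected number of covered outputs that are not regular is $O(\tau J/q^2)$.

Now fix $g'$ with $J/q\le\Lambda\le qJ$. By Lemma 3.3, the regular outputs contribute exactly their number to the expectation of $Z$. Apply (4) and (5) separately to the regular outputs led by each $x$. Their total contribution has standard deviation $O(\tau q^3J/\sqrt K)=O(\epsilon J/C_0)$. The remaining outputs contribute at most $\tau$ times their number in expectation. For large $C_0$, Chebyshev's and Markov's inequalities and Lemma 3.2 give $|Z-J|\le\epsilon J+O(\tau^2T(\Pi,s))$ with probability at least $2/3$. ■

## 4 Lower Bounds on Signature Schemes

The next theorem places no restriction on how signatures are computed or combined.

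**Theorem 4.1** *There is a constant $C$, depending only on the query and $\alpha$, such that every scheme with budgets $s$ that is $(\alpha,B)$-accurate on the databases obeying $\Pi$ has*
$$B\ge T(\Pi,Cs)/C.$$

Let $\ell$ fit $\Pi$ and be hard for $Cs$, with witness $\lambda$. As (2) is strict, we may assume that every $\lambda_e>0$. By Lemma 2.1, we may assume that the regions of positive weight are nested or disjoint.

Add $\mathcal N$ and all singletons $\{e\}$ to these regions. The result is a tree under inclusion, with root $\mathcal N$ and the singletons as leaves. The children of a non-leaf region partition its relations. In this section, regions are members of this tree, and $N_W=2^{\ell_W}$.

### 4.1 The hard databases

Let $I_W=\prod_{W'\supsetneq W}\mathbb Z_{N_{W'}}$. Its elements index the *copies* of $W$, and the root has one copy. The copies of $\{e\}$ are called *items*. An item $y$ stands for $N_{\{e\}}$ identical rows of $R_e$, whose value in column $v$ is the restriction of $y$ to the regions containing $v$. These rows form the *real block* of $R_e$.

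Since regions are connected, the real blocks have one output for each choice of an element of every $\mathbb Z_{N_W}$. So they have $J_0=2^{|\ell|}$ outputs.

Add to $R_e$ isomorphic *decoy* blocks on fresh values, for a total of $\lfloor n_e/(N_{\{e\}}|I_{\{e\}}|)\rfloor$ blocks. Decoy rows join with nothing. By (1), the resulting database obeys $\Pi$. For each attribute $v$, rename all its values by an independent uniformly random injection $\pi_v$ into the domain.

We now delete items at random. Let $L\ge1$ be a constant to be chosen, and put
$$\psi(\beta)=\beta^L-\frac1{L+1}\qquad(0\le\beta\le1).$$
The range of $\psi$ has length $1$, and direct integration gives
$$\int_0^1\psi=0,\qquad\frac1{12L}\le\int_0^1\psi^2\le\frac1L,\qquad\Big|\int_0^\beta\psi\Big|\le\frac1L.$$
To *split* $\theta\in[0,1]$ is to draw a pair $(\beta,\gamma)\in[0,1]^2$ as follows. With probability $\theta^L/2$ the pair is *linked*, and has density $1+L\psi(\beta)\psi(\gamma)\ge0$. Otherwise it is uniform. In both cases each of $\beta,\gamma$ is uniform.

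Order the children $W_1,\dots,W_j$ of each non-leaf $W$ so that $W_1$ is a non-leaf if possible. If all children are leaves, let $W_1,W_2$ be two relations sharing an attribute of $W$. Parameters in $[0,1]$ then pass down the tree from the root, by the following rules.

1. A copy $i$ of a non-leaf $W$, with parameter $\theta$, treats each $w\in\mathbb Z_{N_W}$ independently. If $j=1$, it gives $\theta$ to copy $(i,w)$ of $W_1$. Otherwise it splits $\theta$, gives $\gamma$ to copy $(i,w)$ of $W_j$, and distributes $\beta$ among $W_1,\dots,W_{j-1}$ in the same way.
2. Decoy items receive independent uniform parameters.
3. An item with parameter $\theta$ sets $\tilde\theta=\theta$ with probability $1/2$, and otherwise draws $\tilde\theta$ uniformly. Its rows are all kept with probability $\tilde\theta^L$, and otherwise all deleted.

Let $f(\theta)$ be the probability that a given output survives when the root has parameter $\theta$. It depends only on $L$ and the ordered tree.

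**Lemma 4.2** *There is a constant $L$ for which $f(1)\ge4\alpha^2f(0)>0$.*

**Proof.** We show that at each stage the survival probability has the form $a+b\theta^L$ with $a,b>0$. Let $\bar f=a+b/(L+1)$ be its mean, and let $\xi=b/(L\bar f)$. For an item, $b=1/2$ and $\bar f=1/(L+1)$, so $\xi\ge1/2$.

Splitting between two parts gives $a=\bar f_1\bar f_2$ and
$$b=\frac L2\,b_1b_2\Big(\int\psi^2\Big)^2\ge La\,\frac{\xi_1\xi_2}{288}.$$
Hence $\xi\ge b/(La+b)\ge\xi_1\xi_2/(288+\xi_1\xi_2)$. There are $k-1$ splits on the way to an output, so at the root $\xi$ is bounded below independently of $L$. Finally, $f(1)/f(0)=1+b/a\ge L\xi$. ■

### 4.2 What the signatures reveal

Fix the scheme's random bits and the renaming $\pi$. A *channel* on an index set $I$ is a family of distributions $P_\theta$, $\theta\in[0,1]^I$, on a finite set of messages. Each region $W$ defines a channel on $I_W$: given the parameters of its copies, the message consists of the signatures of its relations.

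Let $h$ denote the $L_2$ distance between square roots of densities. It is a metric and does not increase under randomized maps. Its square is jointly convex, is at least the squared total variation distance, and is at most the Kullback–Leibler divergence. In this section information is measured in nats.

We use two measures of a channel. A vector $a\in[0,\infty]^I$ is a *modulus* if
$$h(P_\theta,P_{\theta'})^2\le\sum_{i:\,\theta_i\ne\theta'_i}a_i(\theta_i-\theta'_i)^2\qquad\text{for all }\theta,\theta'.$$
The *leakage* at $i$ is
$$\kappa_i=\mathrm E\Big[\mathrm E[\psi(\gamma_i)\mid\gamma_{-i},M]^2\Big],$$
where $\gamma$ is uniform on $[0,1]^I$, $M\sim P_\gamma$, and $\gamma_{-i}$ omits coordinate $i$.

**Lemma 4.3** *(a) For every modulus $a$, we have $\kappa_i\le\min\{1,a_i\}$.*

*(b) The leakage $\kappa_{e,y}$ of the channel of $\{e\}$ at item $y$ satisfies $\mathrm E_\pi\kappa_{e,y}\le2s_eN_{\{e\}}/n_e$.*

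**Proof.** The quantity $|\mathrm E[\psi(\gamma_i)\mid\gamma_{-i},M]|$ is at most the total variation distance from the conditional law of $\gamma_i$ to the uniform law. So $\kappa_i\le1$.

For (a), fix $\gamma_{-i}$. The mean square of this distance is at most $h^2$ between the joint law of $(\gamma_i,M)$ and the product of its marginals. By convexity, this is at most $\mathrm E\,h(P_\gamma,P_{\gamma'})^2\le a_i$, where $\gamma'$ resamples coordinate $i$.

For (b), treat the decoy parameters as inputs too. This can only increase the leakage. By Pinsker's inequality, $\kappa_y\le\frac12I(\gamma_y;M\mid\gamma_{-y})$. Revealing which parameters were replaced in rule 3 gives
$$\kappa_y\le\tfrac14\,\mathrm E_S\,I(\tilde\gamma_y;M\mid\tilde\gamma_S),$$
where $S$ contains each other item independently with probability $1/2$.

Now give the items independent uniform times in $[0,1]$, and expand $I(\tilde\gamma;M)$ by the chain rule in time order. With probability $1/2$, item $y$ has time above $1/2$, and then it follows all items with time below $1/2$. The $\tilde\gamma_y$ are independent, so further conditioning only increases its term. Hence
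$$\tfrac12\sum_y\mathrm E_S\,I(\tilde\gamma_y;M\mid\tilde\gamma_S)\le H(M)\le2s_e,$$
and $\sum_y\kappa_y\le s_e$. Over the random renaming, all items of $R_e$, real or decoy, have the same expected leakage. There are at least $n_e/(2N_{\{e\}})$ of them. ■

A single relation has small leakage, but it need not have a small modulus. The next lemma shows that one split creates a small modulus, and that each further split multiplies it by a leakage.

**Lemma 4.4** *Let $P,P'$ be channels on $I$ with leakages $\kappa,\kappa'$, and let $a$ be a modulus of $P$. Form a new channel by splitting each $\theta_i$ independently into $(\beta_i,\gamma_i)$, and then independently drawing $M\sim P_\beta$ and $M'\sim P'_\gamma$. The channel $\theta\mapsto(M,M')$ has modulus*
$$6L^3\min\{\kappa_i,\ \kappa'_i,\ a_i\kappa'_i\},$$
*where the last term is omitted if $a_i=\infty$.*

**Proof.** First suppose that $\theta\le\theta'$ coordinatewise. Under $\theta$, let $S$ be the set of linked indices. We realize $\theta'$ by drawing the same $S$ and also linking each $i\notin S$ with probability
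$$\delta_i=\frac{(\theta'_i)^L-\theta_i^L}{2-\theta_i^L}\le L(\theta'_i-\theta_i).$$
Let $\Phi$ consist of $S$ and the pairs $(\beta_i,\gamma_i)$ for $i\in S$. The law of $(\Phi,M')$ is the same in both experiments. Under $\theta$, the $\beta_i$ with $i\notin S$ are uniform and independent, given $(\Phi,M')$.

Order $I$ arbitrarily. Under $\theta'$, for $i\notin S$, the density of $\beta_i$ given $(\Phi,M',\beta_{<i})$ is
$$1+\delta_iL\nu_i\psi(\cdot),\qquad\text{where }\nu_i=\mathrm E[\psi(\gamma_i)\mid\Phi,M',\beta_{<i}].$$
Put $\nu_i=0$ for $i\in S$. Given $\gamma_{-i}$, the variables $(S,\beta_{-i})$ are independent of $(\gamma_i,M')$. Jensen's inequality therefore gives $\mathrm E\nu_i^2\le\kappa'_i$.

We bound the distance $h$ between the two laws of $(M,M')$ in two ways. First, reveal $(\Phi,\beta)$, apply the chain rule for divergence, and bound each term by the $\chi^2$ divergence. This gives
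$$h^2\le\sum_i\delta_i^2L^2\kappa'_i\int\psi^2\le L^3\sum_i\kappa'_i(\theta_i-\theta'_i)^2.\tag{6}$$
By symmetry, (6) also holds with $\kappa$ in place of $\kappa'$.

Second, under $\theta'$, define
$$\beta^\circ_i=\beta_i+\delta_iL\nu_i\int_0^{\beta_i}\psi.$$
For $i\notin S$, this is the conditional distribution function of $\beta_i$ evaluated at $\beta_i$. It is therefore uniform given $(\Phi,M',\beta_{<i})$. So $(\Phi,M',\beta^\circ)$ has the law that $(\Phi,M',\beta)$ has under $\theta$. Also $|\beta_i^\circ-\beta_i|\le\delta_i|\nu_i|$. By joint convexity,
$$h^2\le\mathrm E\,h(P_\beta,P_{\beta^\circ})^2\le L^2\sum_{i:\,\theta_i\ne\theta'_i}a_i\kappa'_i(\theta_i-\theta'_i)^2.\tag{7}$$

For general $\theta,\theta'$, divide the indices into six classes, according to the sign of $\theta'_i-\theta_i$ and the term attaining the minimum. Change one class at a time, using the corresponding bound. The triangle and Cauchy–Schwarz inequalities finish the proof. ■

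### 4.3 Induction over the regions

For a leaf, put $b_{\{e\},y}=\kappa_{e,y}$. For a non-leaf $W$, construct a modulus $a_W$ as follows. Combine the children in order using Lemma 4.4, starting from the infinite modulus if $W_1$ is a leaf. This gives a modulus indexed by pairs $(i,w)$. All pairs with the same $i$ receive the same parameter, so summing over $w$ gives a modulus for $W$. Put $b_{W,i}=\min\{1,a_{W,i}\}$.

We claim that
$$b_{W,i}\le O(1)\sum_{w\in\mathbb Z_{N_W}}\ \prod_{W'\text{ child of }W}b_{W',(i,w)}^{\ \mu_{W'}/\mu_W}.\tag{8}$$
By Lemmas 4.3(a) and 4.4, adding a child $W'$ changes the current modulus $a$ to at most $O(1)\min\{1,a\}\,b_{W'}$. If $W_1$ is a non-leaf, this proves (8), because $b\le1$, $\mu_{W'}\le\mu_W$, and $\min\{1,\cdot\}$ is subadditive.

Otherwise $W_1=\{e\}$ and $W_2=\{f\}$ share an attribute of $W$, so $\lambda_e+\lambda_f\le\mu_W$. The first split then gives a constant times
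$$\min\{\kappa_e,\kappa_f\}\le\kappa_e^{\lambda_e/\mu_W}\kappa_f^{\lambda_f/\mu_W},$$
and the other children are added as before. This proves (8).

Let $\mathrm E_W$ denote expectation over the $\pi_v$ with $v\in W$, keeping the other renamings fixed. For $e\in W$, the value $\mathrm E_W\kappa_{e,y}$ is the same for all items $y$ extending a given $i\in I_W$. To see this, translate the coordinates belonging to regions inside $W$. This acts transitively on those items, and it permutes values only of attributes in $W$, whose renamings are uniform. Call the common value $\bar\kappa_{e,W,i}$.

**Lemma 4.5** *For every region $W$ and every $i\in I_W$,*
$$\mathrm E_W\,b_{W,i}\le O(1)\Big(\prod_{\text{non-leaf }W'\subseteq W}N_{W'}^{\mu_{W'}}\ \prod_{e\in W}\bar\kappa_{e,W,i}^{\ \lambda_e}\Big)^{1/\mu_W}.$$

**Proof.** For a leaf the two sides agree. For a non-leaf, start from (8) and first average over the attributes lying in its children. The children are disjoint and closed, so the factor of one child does not depend on the renamings in another. The expectation of the product therefore factors. By Jensen's inequality and induction, the term for $w$ is at most a constant times
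$$\prod_{\text{non-leaf }W'\subsetneq W}N_{W'}^{\mu_{W'}/\mu_W}\ \prod_{e\in W}\bar\kappa_{e,W(e),(i,w)}^{\ \lambda_e/\mu_W},$$
where $W(e)$ is the child containing $e$.

Next average over the remaining attributes $v\in W$, one at a time. Only the factors with $e\ni v$ depend on $\pi_v$, and their exponents sum to $\lambda(v)/\mu_W\le1$. Hölder's inequality moves the expectation inside each factor, as in Finner's inequality [Fin92]. The factor for $e$ becomes $\bar\kappa_{e,W,i}^{\lambda_e/\mu_W}$, which does not depend on $w$. Summing over $w$ contributes $N_W=N_W^{\mu_W/\mu_W}$. ■

**Proof of Theorem 4.1.** Let $\delta=f(1)/(8\alpha)$. There are finitely many ordered trees, so $\delta$ is bounded below by a positive constant. Suppose that $B\le\delta J_0$.

Take the median of constantly many independent runs, so that the failure probability is at most $\delta$ and the budgets are $O(s_e)$. Truncate the estimate to $[0,J_0]$, which preserves accuracy on our databases. Writing the root parameter as a subscript, Lemma 4.2 gives
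$$\mathrm E_1Z\ge f(1)J_0/\alpha-B-\delta J_0\ge6\delta J_0,\qquad \mathrm E_0Z\le\alpha f(0)J_0+B+\delta J_0\le4\delta J_0.$$
Fix random bits of the scheme that preserve this gap. Averaged over $\pi$, the total variation distance between the signatures under root parameters $0$ and $1$ is then at least $2\delta$. For each $\pi$, the square of this distance is at most $b_{\mathcal N}$. Hence $\mathrm E_\pi b_{\mathcal N}\ge4\delta^2$.

On the other hand, $1/k\le\mu_{\mathcal N}\le1$ and $\mu_{\{e\}}=\lambda_e$. Lemmas 4.5 and 4.3(b) give
$$\mathrm E_\pi b_{\mathcal N}\le O(1)\Big(\prod_WN_W^{\mu_W}\prod_e(s_e/n_e)^{\lambda_e}\Big)^{1/\mu_{\mathcal N}}\le\frac{O(1)}C,$$
where the last step uses that $\ell$ is hard for $Cs$. For large $C$ this is a contradiction. Thus $B>\delta2^{|\ell|}$, and the theorem follows. ■

## 5 Analytical Comparison of the Bounds

### 5.1 One scheme for every skew

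**Theorem 5.1** *Fix a query as in Section 2.1 and a constant $\alpha\ge1$. For all budgets $s$ and all $0<\epsilon<1$, there is a sampling scheme using $s_e\cdot\mathrm{poly}(\log n/\epsilon)$ bits for $R_e$ with the following property.*

*Let $D$ be any database. Suppose that some scheme with budgets $s$ is $(\alpha,B)$-accurate on all databases whose relations are no more skewed than those of $D$. Then on $D$, with probability at least $2/3$, the sampling scheme satisfies*
$$|Z-J|\le\epsilon J+B\log^{O(1)}n.$$

The competing scheme may depend on $B$ and on the column frequencies of all relations in $D$. The sampling scheme needs to know neither $B$ nor anything about the other relations.

**Proof.** Partition the rows of each $R_e$ by rounding the frequency of each of their values down to a power of two. This gives polylogarithmically many parts. Store $O(\log\log n)$ independent signatures of Algorithm multi-rate for each part, with budgets $Cs$, where $C$ is from Theorem 4.1. For each choice of one nonempty part per relation, take the median estimate, and add up the results. With probability at least $2/3$, all these medians satisfy the bound of Theorem 3.1.

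Consider one such choice. Let the part of $R_e$ have $n_e$ rows and rounded frequencies $d_{e,v}$, and let $\Pi$ be the profile formed by these numbers. The parts obey the profile $\Pi'$ with frequencies $2d_{e,v}-1$. Weightings are integral and each $d_{e,v}$ is a power of two, so $\Pi$ and $\Pi'$ have the same threshold.

Now $\mathrm{tail}_{R_e,v}(d_{e,v})\ge n_e$. Hence every relation obeying the bounds of $\Pi$ is no more skewed than $R_e$. The competing scheme is therefore accurate on all databases obeying $\Pi$, and Theorem 4.1 gives $T(\Pi,Cs)\le CB$. Summing the errors proves the theorem. ■

The partition uses the relation's own frequency counts, as obtained from an index or by sorting. We do not claim that it can be maintained in small space.

### 5.2 Self-join sizes and three-way joins

We say that the *optimal size is $\sigma$* if every $(\alpha,B)$-accurate scheme needs $\Omega(\sigma)$ bits for some relation, while $\sigma\cdot\mathrm{poly}(\log n/\epsilon)$ bits per relation suffice for error $\epsilon J+B$. Below, $c_0>0$ is a sufficiently small constant and all budgets equal a number $s$.

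**Corollary 5.2** *Consider the databases with at most $n$ rows per relation and self-join size at most $F$ in each join column, where $n\le F\le n^2$. For $1\le B\le c_0F^{k/2}$, the optimal size is*
$$\min\{\,n,\ nF^{(k-1)/2}/B,\ F^k/B^2\,\}.$$

**Proof.** For the upper bound, use the partition above. The parts obey profiles with $n_ed_{e,v}\le2F$. Let $\ell$ fit such a profile and be hard. This requires $s<n$.

Choose a node in each region, taking an attribute unless the region is a singleton. Let $x_e$ be the weight of the regions whose chosen node is in $\bar e$. The price is at least $\sum_e\lambda_ex_e$, so $x_e<\log(n_e/s)$ for some $e$. By (1), every relation $f$ satisfies
$$\ell_{\{f\}}+\sum_{W\ni f}\ell_W\le\ell_{\{f\}}+\log n_f\le\log2F.$$
Sum the left side over $f\ne e$. Every region not counted in $x_e$ appears at least twice, and every other region except $\{e\}$ appears at least once. This gives $2(|\ell|-x_e)\le(k-1)\log2F$. Adding $\ell_{\{e\}}+\log n_e\le\log2F$ to the same sum gives $2|\ell|-x_e+\log n_e\le k\log2F$. Thus
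$$T=O\big(\min\{nF^{(k-1)/2}/s,\ F^{k/2}/\sqrt s\}\big),$$
and it suffices to increase $s$ by a polylogarithmic factor.

For the lower bound, put weight only on singletons, and concentrate $\lambda$ on one relation $e$. For $f\ne e$, let $n_f=d_{f,v}=2^{\ell_{\{f\}}}$ be the largest power of two not exceeding $\sqrt F$. Let $d_{e,v}=2^{\ell_{\{e\}}}=d$ be the least power of two for which $2^{|\ell|}>CB$, and let $n_e=\min\{n,\lfloor F/d\rfloor\}$. Then $d=O(1+B/F^{(k-1)/2})$, and $\ell$ fits when $c_0$ is small. Theorem 4.1 gives $Cs\ge n_e/d$, which is the required bound. ■

In particular, the $O(F^k/B^2)$-word extensions of tug-of-war [DGGR02, HNGN26] are optimal up to logarithmic factors when $F^{(k+1)/2}/n\le B\le c_0F^{k/2}$.

**Corollary 5.3** *Consider three relations with at most $n$ rows each and all frequencies at most $d$. For $d^3\le B\le c_0nd^2$, the optimal size is as follows, and is attained by Algorithm multi-rate without partitioning.*

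| query | optimal size |
|---|---|
| star $R(A),S(A),S'(A)$ | $nd^2/B$ |
| chain $R(A),S(A,A'),S'(A')$ | $n\sqrt{d/B}$ |
| triangle $R(A,A'),S(A',A''),S'(A'',A)$ | $nd/B^{2/3}$ |

**Proof.** For the lower bounds, give each singleton weight $\lfloor\log d\rfloor$, and give $\mathcal N$ weight $\log(B/d^3)+O(1)$ so that $2^{|\ell|}>CB$. Apply Theorem 4.1 with $\lambda=(1,0,0)$, $(\frac12,0,\frac12)$ and $(\frac13,\frac13,\frac13)$, respectively.

For the upper bounds, the price is linear in $\lambda$ once the order of the $\lambda(v)$ is fixed. So we need only check the vertices of these pieces of the simplex, using (1).

- At a unit vector, the regions missing the chosen relation have weight at most $2\log d$. The price is at least $|\ell|-2\log d$.
- For the chain at $(\frac12,0,\frac12)$, every region except $\{S\}$ has $\mu_W=\frac12$. The price is at least $(|\ell|-\log d)/2$.
- For the triangle at a permutation of $(\frac12,\frac12,0)$, one singleton has $\mu_W=0$. The other regions with $\mu_W<1$ have $\mu_W=\frac12$ and total weight at most $2\log d$. The price is at least $|\ell|-2\log d$.
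- For the triangle at the uniform vector, singletons have $\mu_W=\frac13$ and other regions have $\mu_W=\frac23$. The price is at least $\frac23|\ell|-\log d$.

Thus $T\le nd^2/s$ for the star, $T\le\max\{nd^2/s,\,d(n/s)^2\}$ for the chain, and $T\le\max\{nd^2/s,\,(nd/s)^{3/2}\}$ for the triangle. Since $B\ge d^3$, Theorem 3.1 gives the stated sizes. ■

### 5.3 Relations without duplicates

Our lower bound uses rows that coincide on all join columns, as can happen whenever a table has a further column. This cannot be avoided in general. Consider the chain
$$R_1(A_1),\ R_2(A_1,A_2),\ R_3(A_2,A_3),\ R_4(A_3,A_4),\ R_5(A_4).$$
Let $N$ be a power of two. Suppose that $R_3$ has at most $N^2$ rows and frequencies at most $N$. Suppose that the other relations have at most $N$ rows, and that all their columns are keys.

**Lemma 5.4** *For these databases, $(\alpha,c_0N^2)$-accuracy requires $\Omega(N^{2/3})$ bits for some relation. If $R_3$ has no duplicate rows, then for every fixed $\epsilon>0$, signatures of $O(\sqrt N\log N)$ bits give error $\epsilon N^2$.*

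**Proof.** For the first claim, give weight $\log N$ to each of $\mathcal N$ and $\{R_3\}$, and apply Theorem 4.1 with $\lambda=(\frac13,0,\frac13,0,\frac13)$.

For the second, we use a low-rank approximation, in the spirit of [FK99]. View $R_3$ as a $0/1$ matrix $M$, of Frobenius norm at most $N$. Then $J=\phi^{\mathsf T}M\phi'$, where the $0/1$ vectors $\phi,\phi'$ mark the values reached from the two ends of the chain. Both have norm at most $\sqrt N$.

Discarding the singular values below $\epsilon N/2$ changes $J$ by at most $\epsilon N^2/2$. At most $4/\epsilon^2$ singular values remain, each at most $N$, and $R_3$ stores them. It therefore suffices to estimate $\langle\phi,u\rangle$ for constantly many unit singular vectors $u$, each to within a small constant times $\sqrt N$, and likewise for $\phi'$.

Let $R_1$ and $R_2$ sample $A_1$ with a shared random hash function at rate $s/N$. Let $R_3$ keep each entry $u(a)$ independently with probability $\min\{1,s\,u(a)^2\}$. Sum the surviving terms of $\langle\phi,u\rangle$, each divided by its survival probability. The terms are independent because the columns of $R_1$ and $R_2$ are keys. The variance is at most
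$$\frac Ns\sum_{a:\,\phi(a)=1}\Big(u(a)^2+\frac1s\Big)\le\frac Ns+\frac{N^2}{s^2}.$$
Take $s$ to be a large constant times $\sqrt N$, and apply Chebyshev's inequality. Each sample has expected size at most $s$, and $O(\log N)$ bits per stored number suffice. ■

Counting outputs in hashed samples cannot achieve this bound. Take a duplicate-free instance in which $R_3$ is complete bipartite and $J=N^2$. If the samples of $R_1$, $R_3$ and $R_5$ have expected size at most $s$, then the expected number of surviving outputs is at most $s^3/N^2$.

## 6 Conclusions

This paper has characterized the accuracy of per-relation signatures for every fixed connected join of distinct multiset relations, when skew is described column by column. Up to polylogarithmic factors in space and in the sanity bound, the answer is the threshold $T$. Hashed samples attain it, and no other kind of signature does substantially better. The exponents of the logarithms grow rapidly with the query, and we have made no attempt to reduce them.

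Two questions remain. The first is whether the guarantee of Theorem 5.1 can be maintained under updates without access to frequency counts. The second is to find the threshold when statistics involve several columns at once. Lemma 5.4 shows that the answer there is different, even for chains, and that it requires more than counting outputs in samples.
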